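# The Cost of Reactive Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification is a reactive safety property if it has the same implementations as some linear-time safety property. We determine the cost of making that property explicit for LTL specifications of size $n$. Size counts distinct subformulas, and systems observe all their inputs. We show that every LTL formula can be strengthened, in time $2^{O(n)}$ and without new signals, to a syntactic safety formula that is realizable for exactly the same partitions of the signals into inputs and outputs. The safety formula keeps all implementations precisely when the specification is a reactive safety property, and exponential size is necessary for this. In contrast, a nondeterministic finite automaton that detects the incorrect systems may need $2^{2^{\Omega(n)}}$ states, even if it may report a violation arbitrarily late. For linear-time safety, $2^{O(n)}$ states are known to suffice. Finally, an LTL formula without past operators that describes exactly the runs of the implementations has worst-case size $2^{2^{\Theta(n)}}$.

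## 1 Introduction

Safety properties are useful because their violations have finite witnesses. Model checking then reduces to reachability, and synthesis to a safety game. Ehlers and Finkbeiner [4] observed that more specifications have such witnesses once inputs are distinguished from outputs. They call a specification a *reactive safety property* if every incorrect system has a finite run that no correct system has.

Their example is a coffee machine with inputs $c$ (coffee) and $e$ (emergency) and outputs $b$ (brew) and $f$ (failure):

$$\mathsf G(c\to \mathsf X(f\vee \mathsf F b))\ \wedge\ \mathsf G(e\to \mathsf{XG}\neg b).$$

This is not a linear-time safety property. However, a machine that postpones its answer can be caught by the emergency button. The first conjunct can therefore be replaced by $\mathsf G(c\to\mathsf X(f\vee b))$ without changing the set of implementations. (The replacement in [4] omits $b$, but brewing at once is also correct.)

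In the example, the safety formula is found by hand. The general construction of [4] determinizes the specification, solves a parity game and returns an automaton of doubly exponential size. This leaves two basic questions. Can the specification be rewritten within the logic at a lower cost? And is the reduction to reachability as cheap as it is for linear-time safety? We show that the first answer is yes and the second is no.

1. **Safety formulas (Theorem 11).** From any LTL formula $\varphi$ of size $n$ we compute, in time $2^{O(n)}$, a syntactic safety formula $\mathrm{Safe}(\varphi)$ that implies $\varphi$. The construction solves no game and does not depend on which signals are inputs. For every choice of inputs, $\mathrm{Safe}(\varphi)$ is realizable iff $\varphi$ is, and it has the same implementations as $\varphi$ iff $\varphi$ is a reactive safety property.
2. **Reachability (Theorem 13).** For some reactive safety formulas of length $O(n)$, every nondeterministic finite automaton that detects the incorrect systems has $2^{2^{\Omega(n)}}$ states. Thus neither nondeterminism nor late detection removes an exponential from the construction of [4]. It follows that the exponential in the first result is necessary (Corollary 14).
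3. **Exact descriptions (Theorem 15).** An LTL formula for exactly the runs of the implementations of a reactive safety formula has worst-case size $2^{2^{\Theta(n)}}$.

The size of a formula is the number of its distinct subformulas, which is the parameter that governs the translation into automata. Written out without sharing, $\mathrm{Safe}(\varphi)$ may be doubly exponentially long. The specifications in our lower bounds have length $O(n)$ even without sharing, and they use $O(n)$ signals.

The difficulty in the first result is that a correct system may postpone an obligation for doubly exponentially many steps. A formula of exponential size cannot count that far on a periodic word. We show that it can count that far whenever the word does *not* look periodic, by repeatedly using the irregularities of the word to thin out a set of marked positions. If the word does look periodic, the period itself witnesses the violation.

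**Related work.** Kupferman and Weiner [11] continue the study of reactive safety, including the detection of reactive bad prefixes and their approximation by non-reactive safety properties. Comparing specifications by their implementations is the open implication of Greimel et al. [6], and the realizable part of a specification goes back to Abadi, Lamport and Wolper [1]. Boker, Lehtinen and Sickert [2] translate counter-free deterministic automata into LTL, preserving safety, with a triply exponential bound on the length. Their starting point here would already be doubly exponential. We know of no earlier singly exponential translation of reactive safety formulas into safety formulas.

For linear-time safety, Kupferman and Vardi [9] distinguish automata that accept all bad prefixes from *fine* automata, which accept some bad prefix of each violation. The former can be doubly exponential in the formula. Kupferman and Lampert [8] proved that the latter can be kept singly exponential. Theorem 13 shows that this fails for reactive safety. Safraless and bounded synthesis [10, 13] replace liveness by counters in an automaton. Theorem 11 obtains a comparable effect within LTL, with no additional signals to hold the counters.

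Several ingredients of our proofs have precedents. These are informative prefixes [9], guessing the limit behavior of subformulas [5], splitting words at reset letters [2, 17], and deterministic symmetry breaking [3]. Lemma 10 is a quantitative relative of the existence of first-order strategies [12] and of translations of LTL into conditions on finite prefixes [16].

## 2 Preliminaries

**Words and systems.** Let $\Sigma=2^{AP}$ for a finite set $AP$ of signals. For a word $w=w_0w_1\ldots$, we write $w^t$ for the suffix starting at $t$ and $w[s,t)$ for $w_s\ldots w_{t-1}$. A set $P\subseteq\Sigma^\omega$ is a *linear-time safety property* if every word outside $P$ has a *bad prefix*, that is, a prefix with no extension in $P$.

A *signature* $(I,O)$ arises from a partition of $AP$ into inputs and outputs, so that $\Sigma=O\times I$. A *system* is a tree $\tau:I^*\to O$. Its *runs* are the words $(\tau(\epsilon),i_0)(\tau(i_0),i_1)\ldots$, and their prefixes are its *finite runs*. In each step, the output thus precedes the input. A system *implements* a property if all its runs satisfy it. A property is *realizable* if it has an implementation. Two properties are *open-equivalent* if they have the same implementations.

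**Linear-time temporal logic.** Formulas are built from signals, $\mathit{true}$ and $\mathit{false}$ with $\neg,\wedge,\vee,\mathsf X,\mathsf U$, and have the usual semantics. We abbreviate $\mathsf F\psi=\mathit{true}\,\mathsf U\,\psi$ and $\mathsf G\psi=\neg\mathsf F\neg\psi$. The *size* $|\varphi|$ is the number of distinct subformulas, and the *length* is the number of symbols. Algorithms store formulas with sharing.

A *co-safety formula* has negations only in front of signals. A *safety formula* is the negation of a co-safety formula. Pushing the negation inwards gives the usual syntactic safety fragment, whose formulas define linear-time safety properties [14].

We read a tuple of formulas as a binary number and apply temporal operators to it componentwise. The comparisons $=$ and $<$ of two $m$-tuples are expressed with $O(m)$ connectives and $O(1)$ occurrences of each component.

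**Reactive safety.** Fix a signature. A finite word is *viable* for $\varphi$ if it is a finite run of an implementation of $\varphi$. Let $R(\varphi)$ be the set of infinite words all of whose prefixes are viable.

**Definition 1** ([4]). A formula $\varphi$ is *$I/O$-safe*, or a *reactive safety property*, if every system that does not implement $\varphi$ has a finite run that is not viable.

If $\varphi$ is open-equivalent to a linear-time safety property $P$, then it is $I/O$-safe, because the bad prefixes of $P$ are not viable.

**Lemma 2.** *A formula $\varphi$ is $I/O$-safe iff every word in $R(\varphi)$ satisfies $\varphi$. In this case, $R(\varphi)$ is the set of runs of the implementations of $\varphi$.*

*Proof.* Let $\varphi$ be $I/O$-safe and $w\in R(\varphi)$. For each $j$, choose an implementation with the finite run $w[0,j)$. Since $I$ and $O$ are finite, a subsequence of these trees converges nodewise to a tree $\tau$, and $w$ is a run of $\tau$. All finite runs of $\tau$ are viable, so $\tau$ implements $\varphi$. Conversely, if all words in $R(\varphi)$ satisfy $\varphi$, then every violating run has a prefix that is not viable. ∎

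**Valuations and cascades.** A *valuation* for $\varphi$ assigns a bit to each subformula. Given a letter $a$ and a valuation $\beta$, define $\alpha=\delta_\varphi(a,\beta)$ as follows. Signals are evaluated in $a$, constants and Boolean connectives are evaluated as usual, and

$$\alpha(\mathsf X\psi)=\beta(\psi),\qquad \alpha(\psi_1\mathsf U\psi_2)=\alpha(\psi_2)\vee\big(\alpha(\psi_1)\wedge\beta(\psi_1\mathsf U\psi_2)\big).$$

An *evaluation* on $w$ is a sequence of valuations with $\alpha_t=\delta_\varphi(w_t,\alpha_{t+1})$. On a finite word $u$, the last valuation determines the first. We denote this map by $h_\varphi(u)$, so that $h_\varphi(uv)=h_\varphi(u)\circ h_\varphi(v)$. On an infinite word, the truth values of the subformulas form the *true evaluation*. A formula $\psi_1\mathsf U\psi_2$ is *pending* in $\alpha$ if $\alpha(\psi_1\mathsf U\psi_2)=1$ and $\alpha(\psi_2)=0$.

A *cascade* of height $m$ over an alphabet $\Gamma$ is a map $\delta:\Gamma\times\{0,1\}^m\to\{0,1\}^m$ with the following property: once $a$ and $\beta_1,\ldots,\beta_{i-1}$ are fixed, bit $i$ of $\delta(a,\beta)$ is either constant or equal to $\beta_i$. We set $\delta(\epsilon,\beta)=\beta$ and $\delta(au,\beta)=\delta(a,\delta(u,\beta))$. If subformulas are listed bottom-up, then $\delta_\varphi$ is a cascade of height $|\varphi|$.

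**Lemma 3.**

*(a) An infinite evaluation is the true one iff each until subformula is non-pending infinitely often.*

*(b) If $h_\varphi(u)=h_\varphi(u')$, then $uw\models\varphi$ iff $u'w\models\varphi$.*

*(c) $h_\varphi(v)^{k+1}=h_\varphi(v)^k$ for all $k\ge|\varphi|$.*

*Proof.* Part (a) is the correctness of the standard tableau [15]. For (b), apply both maps to the true valuation of $w$. For (c), the cascade property is preserved by composition. By induction on $i$, the first $i$ bits of $h_\varphi(v)^j(\beta)$ are the same for all $j\ge i$. Indeed, once the earlier bits are stable, bit $i$ is updated by a fixed map that is constant or the identity. ∎

**Finite words.** We write $u\models_0\xi$ if $h_\xi(u)(\mathbf 0)(\xi)=1$, where $\mathbf 0$ is the all-zero valuation. For a co-safety formula $\xi$, structural induction shows that $u\models_0\xi$ is preserved by extending $u$, and that $w\models\xi$ iff $u\models_0\xi$ for some prefix $u$ of $w$.

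## 3 Constructions on Formulas

This section collects four constructions. The first approximates an arbitrary formula by a co-safety formula. We say that $\psi_1\mathsf U\psi_2$ *stalls* on $w$ if $w\models\mathsf{FG}(\psi_1\wedge\neg\psi_2)$.

**Lemma 4.** *For every formula $\psi$ there is a co-safety formula $\psi^+$ of size $O(|\psi|)$ that implies $\psi$. If no until subformula of $\psi$ stalls on $w$, then $\psi^+$ and $\psi$ agree at all positions of $w$.*

*Proof.* Define $\psi^+$ together with a corresponding formula $\psi^-$ for $\neg\psi$. Constants and literals are unchanged, and negation is pushed through the Boolean connectives and $\mathsf X$. Put

$$(\psi_1\mathsf U\psi_2)^+=\psi_1^+\,\mathsf U\,\psi_2^+,\qquad (\psi_1\mathsf U\psi_2)^-=\psi_2^-\,\mathsf U\,(\psi_1^-\wedge\psi_2^-).$$

Both claims follow by induction. In the only nontrivial case, $\psi_1\mathsf U\psi_2$ is false at $t$ and does not stall. There is then a first position $t'\ge t$ at which $\psi_1\wedge\neg\psi_2$ fails, and both operands are false at $t'$. ∎

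The second construction evaluates a formula on the segment that ends at the next marked position.

**Lemma 5.** *Let $\xi$ and $\mu$ be formulas and $\beta$ a valuation for $\xi$. With $O(|\xi|)$ new subformulas one can define formulas $\psi^{\mu,\beta}$, for all subformulas $\psi$ of $\xi$, with the following property. If $t'$ is the first position after $t$ at which $\mu$ holds, then*

$$w^t\models\psi^{\mu,\beta}\iff h_\xi(w[t,t'))(\beta)(\psi)=1 .$$

*The same holds for $\models_0$ on finite words $w$ with $t'<|w|$. If $\mu$ holds infinitely often, none of the new until formulas stalls.*

*Proof.* Write $\psi'$ for $\psi^{\mu,\beta}$. The translation fixes signals and constants and commutes with Boolean connectives. Put

$$(\mathsf X\psi)'=\mathsf X\big((\mu\wedge\beta(\psi))\vee(\neg\mu\wedge\psi')\big),$$

$$(\psi_1\mathsf U\psi_2)'=(\psi_1'\wedge\mathsf X\neg\mu)\ \mathsf U\ \big(\psi_2'\vee(\psi_1'\wedge\mathsf X\mu\wedge\beta(\psi_1\mathsf U\psi_2))\big).$$

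On $[t,t')$, the values of these formulas obey the recurrence $\delta_\xi$, with $\beta$ used at $t'$. The left operand of each new until is false immediately before every position that satisfies $\mu$. ∎

The third construction quantifies over the end of the segment, which is now unmarked.

**Lemma 6.** *Let $\delta$ be a cascade of height $m$ over $\Gamma$. Let the* tests *$(T_a)_{a\in\Gamma}$ and the* goals *$(\gamma_\beta)_{\beta\in\{0,1\}^m}$ be co-safety formulas such that no word satisfies two tests. With $O(6^m|\Gamma|)$ new subformulas one can define co-safety formulas $\rho_\alpha$, for all $\alpha\in\{0,1\}^m$, such that $w\models\rho_\alpha$ iff there are $x\ge0$, $a_0,\ldots,a_{x-1}$ and $\beta$ with*

$$w^t\models T_{a_t}\ \text{ for all }t<x,\qquad w^x\models\gamma_\beta,\qquad \delta(a_0\ldots a_{x-1},\beta)=\alpha .$$

*Proof.* For $m=0$, take $(\bigvee_aT_a)\,\mathsf U\,\gamma$. For $m>0$, split $\Gamma$ into $\Gamma_0$, $\Gamma_1$ and $\Gamma_=$, according to whether a letter sets the first bit to 0, sets it to 1, or preserves it. Let $\delta'((a,c),\beta')$ consist of the last $m-1$ bits of $\delta(a,c\beta')$. This is a cascade over $\Gamma\times\{0,1\}$. We apply the induction hypothesis to it three times.

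For each $b\in\{0,1\}$, give $(a,c)$ the test $T_a$ if $a\in\Gamma_=$ and $c=b$, and the test $\mathit{false}$ otherwise. Use the goals $\gamma_{b\beta'}$. The resulting formula $\sigma^b_{\alpha'}$ describes the witnesses for $b\alpha'$ whose letters all lie in $\Gamma_=$.

Every other witness has a last position $y$ with $a_y\notin\Gamma_=$. At each position $t\le y$, the first bit of $\delta(a_t\ldots a_{x-1},\beta)$ is the unique $c$ such that $w^t$ satisfies

$$V_c=\Big(\bigvee_{a\in\Gamma_=}T_a\Big)\ \mathsf U\ \Big(\bigvee_{a\in\Gamma_c}T_a\Big).$$

For the third application, give $(a,c)$ the test $T_a\wedge\mathsf XV_c$. These tests are pairwise exclusive. Use the goals

$$\gamma'_{\alpha'}=\bigvee\big\{T_a\wedge\mathsf X\sigma^b_{\beta'}\ \big|\ a\notin\Gamma_=,\ \delta'((a,b),\beta')=\alpha'\big\},$$

and call the results $\pi_{\alpha'}$. The goal describes the witness from $y$ onwards. Before $y$, the tests supply $\delta'$ with the correct first bit of the next position. Hence we can take

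$$\rho_{b\alpha'}=\sigma^b_{\alpha'}\vee(V_b\wedge\pi_{\alpha'}).$$

The number of new subformulas satisfies $C(m,|\Gamma|)\le3\,C(m-1,2|\Gamma|)+O(2^m|\Gamma|)$, which gives the bound. ∎

The last construction removes stalling subformulas. Let $Z$ be a set of until subformulas of $\varphi$. For a subformula $\psi$, obtain $\psi[Z]$ by replacing the outermost occurrences of members of $Z$ by $\mathit{false}$. Given $w$, let $\alpha^Z_t$ be the valuation that assigns to each $\psi$ the truth value of $\psi[Z]$ at position $t$. A conjunction $\mathit{val}_{Z,\alpha}$ of the formulas $\psi[Z]$ and their negations expresses $\alpha^Z_t=\alpha$. Put

$$\mathit{ok}_Z=\bigwedge_{\psi_1\mathsf U\psi_2\in Z}\neg\psi_2[Z].$$

We call $Z$ *suitable* for $w$ if $\mathit{ok}_Z$ holds from some position on and no until subformula of any $\psi[Z]$ stalls on $w$.

**Lemma 7.** *For every $w\in\Sigma^\omega$:*

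*(a) If $w^t\models\mathit{ok}_Z$, then $\alpha^Z_t=\delta_\varphi(w_t,\alpha^Z_{t+1})$.*

*(b) Each until subformula of $\varphi$ is non-pending in $\alpha_t^Z$ for infinitely many $t$.*

*(c) Some $Z$ is suitable for $w$. If $Z$ is suitable, then $\alpha^Z_t$ is the true valuation at $t$ for all large $t$.*

*Proof.* (a) For a member of $Z$, both sides are 0. The other subformulas obey their usual expansion laws.

(b) Members of $Z$ are never pending. Every other until subformula $\psi$ takes the truth values of the until formula $\psi[Z]$, which cannot remain pending forever.

(c) Let $Z$ consist of the until subformulas that stall on $w$. From some position on, they and their right operands are false. From there on, each $\psi[Z]$ agrees with $\psi$, so $Z$ is suitable. The second claim follows from (a), (b) and Lemma 3(a). ∎

## 4 From LTL to Safety Formulas

Fix a formula $\varphi$ of size $n$. Let $\Psi$ be a set of formulas over the signals of $\varphi$, each of size at most $k$, with $\varphi\in\Psi$. We will choose $\Psi$ in Section 4.2.

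**Definition 8.** The *profile* of a finite word $u$ is $g(u)=(h_\xi(u))_{\xi\in\Psi}$. A *bad lasso* is a word $uv$ with $v\ne\epsilon$, $g(uv)=g(u)$ and $uv^\omega\not\models\varphi$.

Profiles compose componentwise, and a profile can be written with $B=|\Psi|\,k\,2^k$ bits.

### 4.1 Detecting Bad Lassos

It is enough to detect one bad lasso on each violating word, and a small formula can do this.

**Lemma 9.** *In time polynomial in $|\Psi|\cdot2^k$, one can compute a co-safety formula $\chi$ such that*

*(a) every word that violates $\varphi$ satisfies $\chi$, and*

*(b) every word that satisfies $\chi$ has a prefix that is a bad lasso.*

*Proof.* Let $L=B+n$. For each set $Z$ of until subformulas of $\varphi$, we define formulas $\mu_0,\ldots,\mu_L$, omitting $Z$ from the notation. The positions that satisfy $\mu_j$ are the *$j$-marks*.

*The first level.* For each until subformula $\psi=\psi_1\mathsf U\psi_2$ of $\varphi$, the formula $e_\psi=\neg\psi[Z]\vee\psi_2[Z]$ says that $\psi$ is non-pending in $\alpha^Z_t$. Start with $\mu=\mathit{true}$ and, for each $\psi$ in turn, replace $\mu$ by

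$$\mu\wedge\big((\mathsf X\neg\mu)\ \mathsf U\ e_\psi\big).$$

This keeps a mark if $e_\psi$ holds there or before the next mark. Let $\mu_0$ be the result. By Lemma 7(b), each step keeps infinitely many marks, and none of the new untils stalls. Moreover:

(∗) If $t<t'$ are 0-marks, then each until subformula of $\varphi$ is non-pending in $\alpha^Z_s$ for some $s\in[t,t')$.

*The higher levels.* Given $\mu_j$, put

$$\mathsf N_j\psi=\mathit{ok}_Z\wedge\mathsf X\big((\mathit{ok}_Z\wedge\neg\mu_j)\ \mathsf U\ (\mu_j\wedge\psi)\big).$$

This says that there is a next $j$-mark, that it satisfies $\psi$, and that $\mathit{ok}_Z$ holds until then. Let $\lambda_j$ be the tuple of all formulas $\psi^{\mu_j,\beta}$ of Lemma 5, for all $\xi\in\Psi$ and all valuations $\beta$ for $\xi$. If $t$ and $t'$ are consecutive $j$-marks, then the value of $\lambda_j$ at $t$ encodes $g(w[t,t'))$. Define

$$\mathit{less}_j=(\lambda_j<\mathsf N_j\lambda_j),\qquad \mathit{same}_j=(\lambda_j=\mathsf N_j\lambda_j),\qquad \mu_{j+1}=\mu_j\wedge\mathit{less}_j\wedge\mathsf N_j\neg\mathit{less}_j .$$

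Two consecutive $j$-marks are never both $(j+1)$-marks. By induction, if $t<t'$ are $j$-marks, then $[t,t']$ contains at least $2^j+1$ marks of level 0.

*The formula.* Put

$$\mathit{alarm}_{Z,j}=\mu_j\wedge\mathsf N_j^{2k+1}\mathit{true}\wedge\bigwedge_{0\le i<2k}\mathsf N_j^i\,\mathit{same}_j\quad(j<L),\qquad \mathit{alarm}_{Z,L}=\mu_L\wedge\mathsf N_L\mathit{true},$$

$$\gamma_\alpha=\bigvee_Z\ \bigvee_{j\le L}\ (\mathit{alarm}_{Z,j}\wedge\mathit{val}_{Z,\alpha})^+ .$$

Apply Lemma 6 to $\delta_\varphi$ with these goals. The tests identify the current letter over the at most $n$ signals of $\varphi$. Let $\chi$ be the disjunction of the resulting formulas over all initial valuations that assign 0 to $\varphi$. Then

$$w\models\chi\iff\text{there are }x,\alpha\text{ with }\ h_\varphi(w[0,x))(\alpha)(\varphi)=0\ \text{ and }\ w^x\models\gamma_\alpha. \tag{1}$$

There are at most $2^n$ sets $Z$ and $2^n$ valuations $\alpha$. Each of the $L+1$ levels adds $O(B)$ subformulas per set $Z$, and Lemma 6 adds $O(12^n)$. Since $n\le k$, the time bound follows.

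*Proof of (a).* Let $w\not\models\varphi$, and let $Z$ be suitable for $w$. Let $j\le L$ be the largest level with infinitely many marks. We claim that $\mathit{alarm}_{Z,j}$ holds at all sufficiently late $j$-marks. For $j=L$ this is immediate.

For $j<L$, consider the values of $\lambda_j$ at the successive $j$-marks. They range over a finite set. If they were not eventually constant, they would increase infinitely often and also fail to increase infinitely often. Infinitely many increases would then be directly followed by a non-increase. As $\mathit{ok}_Z$ eventually always holds, there would be infinitely many $(j+1)$-marks. So the values are eventually constant, and the claim follows.

Choose such a mark $x$ late enough that $\alpha=\alpha_x^Z$ is the true valuation. Then $h_\varphi(w[0,x))(\alpha)(\varphi)=0$. Every until subformula of $\mathit{alarm}_{Z,j}\wedge\mathit{val}_{Z,\alpha}$ comes from some $\psi[Z]$, from $\mu_0$, or from $\lambda_i$ or $\mathsf N_i$ with $i\le j$. None of them stalls, because $Z$ is suitable and all these levels have infinitely many marks. By Lemma 4, $w^x\models\gamma_\alpha$. Hence $w\models\chi$.

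*Proof of (b).* Let $x$ and $\alpha$ be as in (1). By Lemma 4, there are $Z$ and $j$ with $w^x\models\mathit{alarm}_{Z,j}$ and $\alpha^Z_x=\alpha$. We find 0-marks $t,t'$ with $x\le t<t'$ such that $\mathit{ok}_Z$ holds on $[x,t')$ and

$$g(w[0,t))=g(w[0,t')),\qquad\alpha^Z_t=\alpha^Z_{t'} . \tag{2}$$

If $j=L$, there are at least $2^L+1$ marks of level 0 from $x$ to the next $L$-mark. There are at most $2^L$ pairs of a profile and a valuation, so two of these marks satisfy (2).

If $j<L$, there are consecutive $j$-marks $x=t_0<\dots<t_{2k+1}$ such that $\mathit{ok}_Z$ holds on $[t_0,t_{2k+1})$ and all $2k+1$ segments between them have the same profile $s$. By Lemma 3(c), $s^{k+1}=s^k$. Take $t=t_k$ and $t'=t_{k+1}$. The profiles in (2) are $g(w[0,x))\,s^k$ and $g(w[0,x))\,s^{k+1}$, which are equal. Let $f$ be the $\varphi$-component of $s$. By Lemma 7(a), the valuations in (2) are $f^{k+1}(\alpha^Z_{t_{2k+1}})$ and $f^k(\alpha^Z_{t_{2k+1}})$, which are also equal.

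Now put $u=w[0,t)$ and $v=w[t,t')$. Take the evaluation on $w[0,x)$ that ends in $\alpha$, continue with $\alpha^Z$ on $[x,t)$, and then repeat $\alpha_t^Z\ldots\alpha^Z_{t'-1}$ forever. By Lemma 7(a) and (2), this is an evaluation on $uv^\omega$. By (∗) and Lemma 3(a), it is the true one. Its first valuation assigns 0 to $\varphi$, so $uv$ is a bad lasso. ∎

### 4.2 Profiles as Memory

For reactive safety properties, $\Psi=\{\varphi\}$ would suffice. To preserve the realizability of arbitrary formulas, we choose $\Psi$ so that a system needs to remember only a profile.

**Lemma 10.** *In time $2^{O(n)}$ one can compute a set $\Psi\ni\varphi$ of formulas of size $O(n)$ with the following property. For every signature for which $\varphi$ is realizable, $\varphi$ has an implementation whose output after each finite run $u$ depends only on $g(u)$.*

*Proof.* For a co-safety formula $\theta$, obtain $\theta^\circ$ by replacing each literal or constant $l$ by $l\wedge\mathsf X\,\mathit{true}$. Under $\models_0$, the formula $\mathsf X\,\mathit{true}$ fails exactly at the last letter. Hence $ua\models_0\theta^\circ$ iff $u\models_0\theta$.

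Put $\mathit{new}(\theta)=\theta\wedge\neg\theta^\circ$. If $w^x\models\theta$, there is exactly one $y>x$ with $w[x,y)\models_0\mathit{new}(\theta)$. Otherwise there is none. Therefore $w\models\mathsf{GF}\theta$ iff infinitely many prefixes of $w$ satisfy $\mathsf F\,\mathit{new}(\theta)$ under $\models_0$.

For each $Z$ and $\alpha$, let

$$\theta_Z=\Big(\bigwedge_{\psi_1\mathsf U\psi_2\notin Z}\mathsf F(\neg\psi_1[Z]\vee\psi_2[Z])\Big)^+,\qquad \nu_{Z,\alpha}=\mathit{new}(\mathit{val}_{Z,\alpha}^+),$$

where the conjunction ranges over until subformulas of $\varphi$. The set $\Psi$ consists of $\varphi$ and all formulas

$$A_Z=\mathsf F\,\mathit{new}(\theta_Z),\qquad E_Z=\mathsf F\,\mathit{new}((\neg\mathit{ok}_Z)^+),\qquad C_{Z,\alpha}=\mathsf{XF}\nu_{Z,\alpha}\wedge\neg\varphi^{\nu_{Z,\alpha},\alpha}.$$

We claim that $w\models\varphi$ iff, for some $Z$, infinitely many prefixes of $w$ satisfy $A_Z$ and only finitely many satisfy $E_Z$ or one of the $C_{Z,\alpha}$.

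By Lemma 4, $w\models\mathsf{GF}\theta_Z$ iff no until subformula of any $\psi[Z]$ stalls. In that case $(\neg\mathit{ok}_Z)^+$ agrees with $\neg\mathit{ok}_Z$ on $w$. So the conditions on $A_Z$ and $E_Z$ together say that $Z$ is suitable. By Lemma 7(c), some $Z$ is.

Let $Z$ be suitable. For each position $x$ there is exactly one pair $(y,\alpha)$ with $w[x,y)\models_0\nu_{Z,\alpha}$, and it has $\alpha=\alpha^Z_x$. We say that $x$ is *confirmed* at time $y$ with $\alpha$. By Lemma 5, $w[0,y)\models_0C_{Z,\alpha}$ iff some $x>0$ is confirmed at time $y$ with $\alpha$ and the least such $x$ has $h_\varphi(w[0,x))(\alpha)(\varphi)=0$. For all large $x$, this bit is the truth value of $\varphi$ on $w$, by Lemma 7(c). The remaining positions account for only finitely many times $y$, and confirmations occur at infinitely many times. So infinitely many prefixes satisfy some $C_{Z,\alpha}$ iff $w\not\models\varphi$. This proves the claim.

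The profile $g(u)$ determines which members of $\Psi$ the word $u$ satisfies. Thus the deterministic automaton with states $g(u)$ and transitions $g(u)\xrightarrow{a}g(ua)$ recognizes $\varphi$ with a Rabin condition. Consider the game on this automaton in which the system picks an output and the environment then picks an input. A player who wins a finite game with a Rabin objective has a memoryless winning strategy [7]. Such a strategy is the required implementation. ∎

### 4.3 The Translation

**Theorem 11.** *From an LTL formula $\varphi$ of size $n$, one can compute in time $2^{O(n)}$ a safety formula $\mathrm{Safe}(\varphi)$ of size $2^{O(n)}$ over the same signals such that:*

*(a) $\mathrm{Safe}(\varphi)$ implies $\varphi$.*

*(b) For every signature, $\mathrm{Safe}(\varphi)$ is realizable iff $\varphi$ is realizable.*

*(c) For every signature $(I,O)$, $\mathrm{Safe}(\varphi)$ is open-equivalent to $\varphi$ iff $\varphi$ is $I/O$-safe.*

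*Proof.* Take $\Psi$ from Lemma 10 and $\chi$ from Lemma 9, and let $\mathrm{Safe}(\varphi)=\neg\chi$. Part (a) is Lemma 9(a).

For (b), one direction follows from (a). For the other, let $\tau$ be the implementation from Lemma 10. Suppose that a run of $\tau$ satisfies $\chi$. Then $\tau$ has a finite run $uv$ that is a bad lasso. For all $j$ and all prefixes $v'$ of $v$, we have $g(uv^jv')=g(uv')$. Since the outputs of $\tau$ depend only on profiles, $uv^\omega$ is a run of $\tau$. It violates $\varphi$, a contradiction.

For (c), open equivalence to a safety formula implies $I/O$-safety. Conversely, let $\varphi$ be $I/O$-safe. By (a) and Lemma 9(b), it suffices to show that no implementation $\tau$ of $\varphi$ has a bad lasso $uv$ as a finite run. Suppose that one does, and let $\tau_1=\tau$. Given an implementation $\tau_j$ with the finite run $uv^j$, let $\tau_{j+1}$ behave like $\tau$, except that after $uv$ it continues as $\tau_j$ does after $u$. Its new runs have the form $uvw$, where $uw$ is a run of $\tau_j$. They satisfy $\varphi$ by Lemma 3(b). So $\tau_{j+1}$ is an implementation with the finite run $uv^{j+1}$. Hence $uv^\omega\in R(\varphi)$, which contradicts Lemma 2. ∎

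We return briefly to the coffee machine. The run $\{c\}\emptyset^\omega$ violates the specification, and its prefix $\{c\}\emptyset^k\cdot\emptyset$ is a bad lasso. It is not a bad prefix in the linear-time sense, since brewing may still start. Rejecting it nevertheless loses no implementation. The construction does not have to discover that the emergency button is the reason.

## 5 Lower Bounds

### 5.1 Fine Automata

To reduce model checking to reachability, one takes the product of the system with an automaton on finite words that depends only on the specification. The following definition asks only that this test give the right answer.

**Definition 12.** A nondeterministic finite automaton is *fine* for $\varphi$ and $(I,O)$ if every system implements $\varphi$ exactly when none of its finite runs is accepted.

The automaton may choose the run on which it exposes an incorrect system, and it may wait arbitrarily long. By [4], every $I/O$-safe formula of length $n$ has a fine automaton with $2^{2^{O(n)}}$ states, even a deterministic one.

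**Theorem 13.** *For every $n\ge1$ there are a signature $(I,O)$ and an $I/O$-safe formula $\varphi_n$ of length $O(n)$ such that every fine automaton for $\varphi_n$ and $(I,O)$ has at least $2^{(2^n-n-1)/3}$ states.*

The specification makes the system count down and finish before the counter reaches zero. Each digit of the counter records whether two long strings differ. A small automaton cannot certify that two such strings are equal, so it cannot distinguish a counter that stays at zero from one that decreases.

*Proof.* Let $N=2^n$. An *address* is a pair (row, column) in $\{0,\ldots,N-1\}^2$, written with $2n$ bits. In each step, the system outputs an address $\mathit{out}$ and three bits that can encode the types $\ell,m_0,\ldots,m_4$. The environment then inputs an address $\mathit{in}$.

*The specification.* A *round* is a word whose types are

$$m_0\ \ell^*\ m_1\ \ell^*\ m_2\ m_3\ m_4$$

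and whose output addresses strictly increase within each of the two $\ell$-blocks. Its length is at most $2N^2+5$. The two blocks list sets $S$ and $T$ of addresses. Let $\Delta$ be their symmetric difference. The *rank* of the round is the sum of $2^i$ over the rows $i$ that meet $\Delta$. The last three steps carry five addresses, in this order:

- at $m_2$, the output $x$ and the input $z$;
- at $m_3$, the output $y$ and the input $z'$;
- at $m_4$, the output $y'$.

A round is *successful* if $x\in\Delta$. Suppose that it follows a round with difference $\Delta_{\rm old}$. It is *justified* if $z\notin\Delta$, or if both of the following hold:

- $y\in\Delta_{\rm old}$;
- if $z'\in\Delta$ and $\mathrm{row}(z')\ge\mathrm{row}(y)$, then $\mathrm{row}(y')=\mathrm{row}(z')>\mathrm{row}(y)$ and $y'\in\Delta_{\rm old}$.

The formula $\varphi_n$ states that, for some $j\ge1$, the word begins with $j$ rounds, rounds $2,\ldots,j$ are justified, and round $j$ is successful.

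To write this in LTL, let $@_i\psi=\neg m_i\,\mathsf U\,(m_i\wedge\psi)$ and $\triangleright\psi=@_4\mathsf X\psi$. The operator $\triangleright$ moves to the start of the next round. The five addresses are the tuples $x=@_2\mathit{out}$, $z=@_2\mathit{in}$, $y=@_3\mathit{out}$, $z'=@_3\mathit{in}$ and $y'=@_4\mathit{out}$. Put

$$\begin{aligned}
\mathit{inc}&=\ell\wedge(\mathsf X\ell\to\mathit{out}<\mathsf X\mathit{out}),\\
\mathit{round}&=m_0\wedge\mathsf X\big(\mathit{inc}\ \mathsf U\ (m_1\wedge\mathsf X(\mathit{inc}\ \mathsf U\ (m_2\wedge\mathsf Xm_3\wedge\mathsf{XX}m_4)))\big),\\
\mathit{has}(\zeta)&=\mathsf X\big(\ell\ \mathsf U\ (\ell\wedge\mathit{out}=\zeta)\big),\\
\mathit{dif}(\zeta)&=\neg\big(\mathit{has}(\zeta)\leftrightarrow@_1\mathit{has}(\zeta)\big),\\
\mathit{reply}&=\triangleright\big(\mathit{dif}(z')\wedge\mathrm{row}(z')\ge\mathrm{row}(y)\big)\to\Big(\triangleright\big(\mathrm{row}(y')=\mathrm{row}(z')>\mathrm{row}(y)\big)\wedge\mathit{dif}(\triangleright y')\Big),\\
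\mathit{just}&=\triangleright\mathit{dif}(z)\to\big(\mathit{dif}(\triangleright y)\wedge\mathit{reply}\big),\\
\varphi_n&=\mathit{round}\wedge\Big(\big(m_0\to(\triangleright\mathit{round}\wedge\mathit{just})\big)\ \mathsf U\ \big(m_0\wedge\mathit{dif}(x)\big)\Big).
\end{aligned}$$

Each tuple $\zeta$ used here has a constant value on the two lists of the current round. At the start of that round, $\mathit{dif}(\zeta)$ therefore says that $\zeta\in\Delta$. The formula contains a constant number of comparisons of tuples whose components have constant length. Its length is thus $O(n)$.

*The countdown.* Consider consecutive rounds with ranks $d_{\rm old}$ and $d$, at the moment before $z$ is chosen. We claim:

(†) The system can ensure that the second round is justified iff $d=0$ or $d<d_{\rm old}$.

If $d=0$, then $z\notin\Delta$ always holds. If $0<d<d_{\rm old}$, the system picks $y\in\Delta_{\rm old}$ in the highest row in which the two ranks differ. This row does not meet $\Delta$, and every higher row that meets $\Delta$ also meets $\Delta_{\rm old}$. So a suitable $y'$ exists whenever it is needed. Conversely, if $d>0$, the environment can pick $z\in\Delta$. To withstand every $z'$, the answer $y$ must lie in a row that meets $\Delta_{\rm old}$ but not $\Delta$, and every higher row that meets $\Delta$ must meet $\Delta_{\rm old}$. This implies $d<d_{\rm old}$.

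*The formula is $I/O$-safe.* Suppose that $w\in R(\varphi_n)$ violates $\varphi_n$. Every prefix of $w$ extends to a model, and rounds have bounded length. By induction, $w$ consists of infinitely many rounds, all unsuccessful and all but the first justified.

An implementation must justify each new round, against all inputs, as long as no earlier round was successful. Since all prefixes of $w$ are viable, (†) shows that the ranks along $w$ decrease until some round has rank 0. Take an implementation that has the prefix of $w$ through this round as a finite run, and extend that prefix to a run. By (†), all further rounds up to and including the first successful one have rank 0. But a round of rank 0 is not successful. This contradiction and Lemma 2 show that $\varphi_n$ is $I/O$-safe.

*Dense families produce all ranks.* Call a family $\mathcal F$ of address sets *dense* if it contains more than a fraction $2N2^{-N}$ of all address sets. We claim:

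(‡) If $\mathcal F$ is dense, $z$ is an address and $0<d<2^N$, then there are $S,T\in\mathcal F$ that give rank $d$ and satisfy $z\notin S\triangle T$.

Split $\mathcal F$ according to membership of $z$ and keep the larger part. Its density exceeds $N2^{-N}$. Let $D$ be the set of rows in which $d$ has digit 1. By averaging, we can fix the contents of the rows outside $D$ so that the remaining family has density above $N2^{-N}$ among all sets with these contents. Choose $S$ in this family. The sets with these contents that agree with $S$ on some row of $D$ have density at most $|D|\,2^{-N}\le N2^{-N}$. Hence some $T$ in the family differs from $S$ in every row of $D$. This proves (‡).

*Fooling a small automaton.* Let $\mathcal A$ be fine with $q$ states, and assume $q^3\cdot2N2^{-N}<1$. We may add self-loops on all letters to the accepting states, as this preserves fineness.

For $i\in\{0,1\}$, let $[S]_i$ be the output sequence that consists of $m_i$ with address 0, followed by the list of $S$. For states $p,r,s$, let $\mathcal F(p,r,s)$ consist of the sets $S$ such that $\mathcal A$ can move from $p$ to $r$ on some word with outputs $[S]_0$, and from $r$ to $s$ on some word with outputs $[S]_1$. By the assumption on $q$, the non-dense families among these do not cover all address sets. Choose $S^*$ outside all of them.

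Consider the system that ignores its inputs and forever repeats the round with $S=T=S^*$, with address 0 at all steps of types $m_0,\ldots,m_4$. It violates $\varphi_n$, so $\mathcal A$ accepts one of its finite runs. Because of the self-loops, we may assume that this run consists of $J$ complete rounds. Cutting out the part between two round boundaries that carry the same state, we may also assume $J<q$.

Fix an accepting computation. In round $j$, let $p_j,r_j,s_j$ be its states before the steps of types $m_0,m_1,m_2$, and let $z_j$ be the input at $m_2$. The family $\mathcal F(p_j,r_j,s_j)$ contains $S^*$ and is therefore dense. Since $J+1\le q<2^N$, claim (‡) gives sets $S_j,T_j$ in this family with rank $J+2-j$ and $z_j\notin S_j\triangle T_j$. Replace the two list parts of round $j$ by words with outputs $[S_j]_0$ and $[T_j]_1$ that connect the same states. Keep the last three letters of each round. The resulting word $u$ is accepted by $\mathcal A$.

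However, $u$ is viable. Let a system list $S_j,T_j$ and output $x=0$ in each round $j\le J$. In round $J+1$, let it list two sets of rank 1 and output an $x$ in their difference. It uses address 0 at $m_0$ and $m_1$. In the first round, and whenever $z\notin\Delta$, it outputs $y=y'=0$. Otherwise it justifies the round, which is possible by (†) because the ranks decrease. This system implements $\varphi_n$. It has the finite run $u$, because $z_j\notin S_j\triangle T_j$ for all $j$. This contradicts fineness.

Hence $q^3\ge2^N/(2N)$, as claimed. ∎

Both systems used to fool the automaton are finite-state. The bound therefore also holds for automata that need only classify finite-state systems correctly.

**Corollary 14.** *Every LTL formula, even with past operators, that defines a linear-time safety property and is open-equivalent to $\varphi_n$ has size $2^{\Omega(n)}$.*

*Proof.* We use the argument of [8]. Let $\psi$ be such a formula. There are nondeterministic Büchi automata $\mathcal B$ and $\mathcal B'$ for $\psi$ and $\neg\psi$ with at most $m=2^{O(|\psi|)}$ states each. Let $\mathcal A$ accept a finite word if $\mathcal B'$ can read it with more than $m^2$ visits to accepting states. Then $\mathcal A$ needs $O(m^3)$ states and accepts a prefix of every word that violates $\psi$.

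Suppose that $\mathcal A$ accepts a prefix of a model of $\psi$, and fix an accepting run of $\mathcal B$ on this model. At two of the counted visits, $\mathcal B$ and $\mathcal B'$ are in the same pair of states. This gives a word $uv^\omega$ that violates $\psi$, although every $uv^j$ extends to a model. That contradicts safety.

So $\mathcal A$ is fine for $\varphi_n$, and Theorem 13 gives $|\psi|=\Omega(2^n)$. ∎

### 5.2 The Realizable Part

For an $I/O$-safe formula $\varphi$, Lemma 2 shows that $R(\varphi)$ is the strongest property that is open-equivalent to $\varphi$. The formula $\mathrm{Safe}(\varphi)$ may admit further words. The next theorem shows that this freedom saves an exponential. It concerns LTL without past operators, as defined in Section 2.

**Theorem 15.** *For every formula $\varphi$ of size $n$ and every signature, $R(\varphi)$ is defined by a safety formula of size $2^{2^{O(n)}}$. There are $I/O$-safe formulas $\vartheta_n$ of length $O(n)$ such that every LTL formula that defines $R(\vartheta_n)$ has size at least $\binom{2^n}{2^{n-1}}$.*

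*Proof.* Call a pair $(u,o)\in\Sigma^*\times O$ *losing* if, for some input $i$, the property $\{w\mid u\,(o,i)\,w\models\varphi\}$ is unrealizable. If $(u,o)$ is losing, then no word $u\,(o,i')$ is viable. If a word has no prefix of this kind, then each of its prefixes is viable: a system can follow the prefix and switch to a suitable continuation wherever the input deviates or the prefix ends.

By Lemma 3(b), whether $(u,o)$ is losing depends only on $h_\varphi(u)$ and $o$. Run $2^n$ copies of $\delta_\varphi$ side by side. This is a cascade of height $n2^n$. If its last vector lists all valuations, then its first vector is the table of $h_\varphi(u)$. For each table $f$, apply Lemma 6. The goal for that last vector says that the current output is losing together with $f$, and all other goals are $\mathit{false}$. The disjunction of the resulting formulas $\rho_f$ defines the complement of $R(\varphi)$ and has size $2^{O(n2^n)}$.

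For the lower bound, take outputs $p=(p_1,\ldots,p_n)$ and $\#$, and one input $r$. The signal $\#$ separates blocks of $n$-bit vectors. Put

$$\mathit{ask}=\#\wedge r,\qquad \mathit{match}=\neg\#\wedge\bigwedge_i\Big(p_i\leftrightarrow\big(\neg\mathit{ask}\ \mathsf U\ (\mathit{ask}\wedge\mathsf Xp_i)\big)\Big),$$

$$\vartheta_n=\mathsf F\mathit{ask}\to\Big((\neg\#\ \mathsf U\ \mathit{match})\wedge\big(\neg\mathit{ask}\ \mathsf U\ (\mathit{match}\wedge(\neg\#\ \mathsf U\ \mathit{ask}))\big)\Big).$$

In the step after the first $\mathit{ask}$, the system must output a vector that occurs both in the first block and in the block just completed. This is a linear-time safety property, so it is $I/O$-safe.

For $S\subseteq\{0,1\}^n$, let $\langle S\rangle$ be a listing of $S$ followed by $\#$, with $r$ false throughout. The environment may ask at any separator. For nonempty $S$, we therefore have

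$$\langle S\rangle\langle T_1\rangle\cdots\langle T_m\rangle\,\emptyset^\omega\in R(\vartheta_n)\iff S\cap T_j\ne\emptyset\text{ for all }j .$$

For a family $\mathcal T=\{T_1,\ldots,T_m\}$ of sets of size $2^{n-1}$, let $w_{\mathcal T}=\langle T_1\rangle\cdots\langle T_m\rangle\emptyset^\omega$. For every set $T$ of that size, the word $\langle\{0,1\}^n\setminus T\rangle\,w_{\mathcal T}$ lies in $R(\vartheta_n)$ iff $T\notin\mathcal T$.

Suppose that $\psi$ defines $R(\vartheta_n)$. The truth of $\psi$ on $uw$ depends on $w$ only through the true valuation of $w$. Distinct families $\mathcal T$ must therefore give distinct valuations. Hence $2^{|\psi|}\ge2^{\binom{2^n}{2^{n-1}}}$. ∎

## 6 Conclusion

Making reactive safety explicit costs one exponential if the target is a safety formula with the same implementations. It costs two if the target is a fine automaton or an LTL formula for exactly the runs of the implementations. Reactive safety thus has a real price compared with linear-time safety: an automaton that reduces its model checking to reachability may have to be exponentially larger than a Büchi automaton for the negated specification.

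The translation into safety formulas applies to all of LTL. It always preserves realizability, and reactive safety is exactly the condition under which it preserves every implementation.

We have not determined whether an open-equivalent safety formula can always have singly exponential *length*, without sharing of subformulas. Our results place the worst-case length between $2^{\Omega(n)}$ and $2^{2^{O(n)}}$.

## References

1. M. Abadi, L. Lamport, P. Wolper. Realizable and unrealizable specifications of reactive systems. ICALP 1989.
2. U. Boker, K. Lehtinen, S. Sickert. On the translation of automata to linear temporal logic. FoSSaCS 2022.
3. R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70, 1986.
4. R. Ehlers, B. Finkbeiner. Reactive safety. GandALF 2011. arXiv:1106.1240.
5. J. Esparza, J. Křetínský, S. Sickert. A unified translation of linear temporal logic to ω-automata. *Journal of the ACM* 67, 2020.
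6. K. Greimel, R. Bloem, B. Jobstmann, M. Y. Vardi. Open implication. ICALP 2008.
7. N. Klarlund. Progress measures, immediate determinacy, and a subset construction for tree automata. *Annals of Pure and Applied Logic* 69, 1994.
8. O. Kupferman, R. Lampert. On the construction of fine automata for safety properties. ATVA 2006.
9. O. Kupferman, M. Y. Vardi. Model checking of safety properties. *Formal Methods in System Design* 19, 2001.
10. O. Kupferman, M. Y. Vardi. Safraless decision procedures. FOCS 2005.
11. O. Kupferman, S. Weiner. Environment-friendly safety. HVC 2012.
12. A. Rabinovich, W. Thomas. Logical refinements of Church's problem. CSL 2007.
13. S. Schewe, B. Finkbeiner. Bounded synthesis. ATVA 2007.
14. A. P. Sistla. Safety, liveness and fairness in temporal logic. *Formal Aspects of Computing* 6, 1994.
15. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115, 1994.
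16. C. Weinhuber, M. Prokop, G. De Giacomo, M. Y. Vardi. Infinite trace objectives with finite trace techniques: Translating LTL to LTLf+. arXiv:2608.02454, 2026.
17. T. Wilke. Classifying discrete temporal properties. STACS 1999.
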